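# Maximum Cardinality Matching in δ-Disc Graphs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two sets of $n$ points in the plane, the $\delta$-disc graph joins points from different sets that lie within distance $\delta$ of each other. Lahn, Raghvendra and Ye (NeurIPS 2021) find a maximum cardinality matching in this graph in $\tilde O(n^{4/3}k^{1/3})$ time, where $k$ is the largest number of points in a disc of radius $\delta$. Cabello, Cheng, Cheong and Knauer achieve $O(n^{4/3+\varepsilon})$ time for all $k$. We give a Las Vegas algorithm on the real RAM that takes $n\log^{O(1)}n$ expected time for every input, regardless of $k$. For coordinates with $O(\log n)$ bits, it yields the exact bottleneck ($\infty$-Wasserstein) and Lévy-Prokhorov distances between two $n$-point uniform distributions within the same bound. For real coordinates in the unit square, it yields them up to an additive error $\zeta$ in $\tilde O(n\log(1/\zeta))$ expected time.

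## 1 Introduction

Several distances between distributions are computed by matching points under a distance constraint. Let $A$ and $B$ be sets of $n$ points in $\mathbb R^2$. The *$\delta$-disc graph* $G_\delta$ has an edge $ab$ for every $a\in A$ and $b\in B$ with $\|a-b\|\le\delta$. Its *density* $k$ is the largest number of points of $A\cup B$ in a disc of radius $\delta$. We want a maximum cardinality matching of $G_\delta$, which may have $n^2$ edges. Throughout, $\tilde O$ hides a fixed power of $\log n$.

**Distances between distributions:** Place mass $1/n$ on each point. The bottleneck, or $\infty$-Wasserstein, distance is the least $\delta$ for which $G_\delta$ has a perfect matching. The Lévy-Prokhorov distance is the least $\delta$ for which $G_\delta$ has a matching of size at least $(1-\delta)n$ [1].

**Computing $\delta$-disc graph matching:** Efrat, Itai and Katz [2] implemented the Hopcroft-Karp algorithm geometrically in $\tilde O(n^{3/2})$ time. Lahn, Raghvendra and Ye [1] obtained $\tilde O(n^{4/3}k^{1/3})$. Cabello et al. [3] covered the edges by bicliques and applied the almost-linear flow algorithm of Chen et al. [4], which gives $O(n^{4/3+\varepsilon})$. Wice [5] recently computed maximum flows in near-linear time. His algorithm gives $\tilde O(nk)$ on the explicit graph and $\tilde O(n^{4/3})$ on the biclique cover.

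The flow-based methods represent every edge, so faster flow algorithms alone do not make them near-linear. Blikstad et al. [6] showed that $\tilde O(n)$ queries for an edge in a specified set suffice to find a maximum matching, but they do not give near-linear running time.

Our results are as follows.

- A maximum cardinality matching of $G_\delta$ can be found in $\tilde O(n)$ expected time, for arbitrary real coordinates and any density (Theorem 2). No factor $n^{\varepsilon}$ or $n^{o(1)}$ is lost, so the bound is optimal up to logarithms.
- More generally, $\tilde O(n\Phi)$ expected time suffices for any bipartite graph whose neighborhoods can be sampled dynamically with overhead $\Phi$ (Theorem 1). This data structure requirement is stronger than the nearest neighbor requirement of [1].
- For coordinates with $O(\log n)$ bits, both distances above can be computed exactly in $\tilde O(n)$ expected time (Theorems 3 and 4).

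We use a real RAM with uniform random reals and do not analyze bit complexity. The power of $\log n$ is large, and we report no experiments.

**Techniques and their sources:** We move vertex potentials along the cuts of a static congestion approximator, using stale gradients that are corrected when sampled. Both ideas come from Wice [5], and the correction is related to the extragradient method [7]. Finding violated constraints by sampling follows Clarkson [8]; see Assadi [9] for matchings. We also use ball growing [10], an entropy argument in the spirit of the cut-matching game [11], and Chan's dynamic shallow cuttings [12].

There are two new ingredients. The first keeps all edges of an implicit graph feasible by constraining only a subgraph that is sparse everywhere. The second is a sequence of vertex covers by "pieces" in which every Hall violator of the discovered subgraph becomes simpler by a factor of two per phase.

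## 2 Matching algorithm

### 2.1 Preliminaries

Let $G$ be bipartite on $V=A\cup B$, with $|A|=|B|=n$ larger than a suitable constant. An edge $ab$ always has $a\in A$. "With high probability" means with probability at least $1-n^{-10}$. Each occurrence of $c$ is a constant that is large compared with those chosen before it.

**Neighbor arrays:** We say that $G$ *supports neighbor arrays with overhead $\Phi$* if any multiset $U$ of $n^{O(1)}$ vertices from one side can be maintained with the following guarantees.

- Insertions and deletions take amortized time $\Phi$.
- Given a vertex $v$, we obtain in time $\Phi$ access to an array that lists each neighbor of $v$ in $U$ once and is otherwise blank.
- If there are $z$ such neighbors, the array has length at most $\Phi z$. Reading an entry takes $\tilde O(1)$ time.

By skipping geometrically through the array, we can select each neighbor independently with probability $p$ in expected time $\tilde O(\Phi(1+pz))$. By rejection from concatenated arrays, we can draw uniformly random edges. We may also give the elements $O(1)$ integer keys of polynomial size and restrict a query to a box of keys. One structure per nonempty dyadic box achieves this with an extra factor $\tilde O(1)$.

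**Known results:** We use four facts.

**Fact 1** ([5, Theorem 2.1]). A maximum matching in an explicit bipartite graph with $m$ edges can be found in $\tilde O(n+m)$ expected time.

**Fact 2** ([5, Lemma 3.2]). Take a connected graph of size $m\le n^2$ with weights $w_{uv}$ that are powers of two in $[n^{-5},1]$. In $\tilde O(m)$ time one can construct cuts $S_i$, of weights $W_i$, with each vertex in $O(\log^2n)$ of them. With high probability, every function $\pi$ on the vertices can be written as
$$\pi=\text{const}+\sum_i \frac{\beta_i}{W_i}\mathbf 1_{S_i},\qquad \sum_i|\beta_i|\le\tilde O(1)\sum_{uv}w_{uv}|\pi(u)-\pi(v)|.$$

For sets $C$ and $S$, write $\operatorname{dev}(C,S)=\min\{|C\cap S|,|C\setminus S|\}$.

**Fact 3** ([13]). Given a multigraph with $m\le n^2$ edges and $\phi=1/\log^{O(1)}n$, one can find in $\tilde O(m)$ time, with high probability, a vertex partition that cuts $O(\phi m\log^4n)$ edges and has the following property. For every $S$, the sum of $\operatorname{dev}(C,S)$ over its parts $C$ is at most $1/\phi$ times the number of edges crossing $S$.

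To obtain this form, subdivide the edges and run the expander decomposition of [13] $O(\log n)$ times. Discard the outputs that cut too many edges and take the common refinement of the rest. Refining a partition does not increase the sum of deviations.

**Fact 4** (martingale Chernoff bounds). Let polynomially many adapted variables $X_t\in[0,1]$ have conditional means $m_t$. With high probability, over every interval of indices, each of $\sum X_t$ and $\sum m_t$ is at most twice the other plus $O(\log n)$.

### 2.2 Finding a sparse subgraph with a perfect matching

Suppose that $G$ has a perfect matching. We collect a set $H$ of $\tilde O(n)$ edges that contains one.

**Potentials:** For $y:V\to\mathbb R$, define the *slack* $s(ab)=y(a)-y(b)$ and
$$\operatorname{gain}(y)=\sum_{b\in B}y(b)-\sum_{a\in A}y(a).$$
The slacks of a perfect matching sum to $-\operatorname{gain}(y)$. Hence the gain is nonpositive whenever all slacks are nonnegative.

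We identify a vertex set $S$ with its indicator. It is *closed* if $ab\in H$ and $b\in S$ imply $a\in S$, where $H$ is the final edge set. By Hall's theorem, if $H$ has no perfect matching, then some closed set has gain at least 1.

**Covers:** A *scale* is a power of two between $1$ and $8n^4$. A *cover* is a family of vertex sets, called *pieces*, of total size $\tilde O(n)$. Each piece $C$ has a scale $D_C$. We require two properties.

- An edge whose slack is at most a scale $D$ when the cover is built lies inside a piece of scale $D$. Such a piece can be found in $\tilde O(1)$ time.
- At each scale $D\ge n^2$, the only piece is $V$.

We measure a set against the current cover by
$$\|S\|=\sum_C \operatorname{dev}(C,S)/D_C .$$

**Phases and runs:** Start with $H=\emptyset$, with $y=1$ on $A$ and $y=0$ on $B$, and with the single piece $V$ at every scale. The algorithm performs $\lceil\log n\rceil+2$ *phases*. A phase performs several *runs* with the current cover and then replaces the cover. One last run follows the phases.

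A run receives a list $F$ of $O(n\log^3n)$ pairs $(e,D)$, where $D<n^2$ is a scale and $s(e)\le2D$. It changes $y$ while trying to stretch these edges. It also adds edges to $H$, including those of $F$. A pair *survives* if $s(e)\le2D$ still holds after the run. Define
$$\operatorname{cross}(S)=\sum\{1/D:\ (e,D)\text{ survives and }e\text{ crosses }S\}.$$

Let $T=\Theta(\log^7n)$ bound the total number of runs, and put $\varepsilon=1/(10T)$. The following lemmas are proved in Sections C and D.

**Lemma 1.** *There is $\Gamma=\log^{O(1)}n$ such that, for every $P=\log^{O(1)}n$ with $P\ge 1$, the following holds with probability at least $2/3$. The runs take $\tilde O(n\Phi)$ time and add $\tilde O(n)$ edges to $H$. Each run multiplies every slack by at least $1-\varepsilon$. In each run, every closed $S$ with $\operatorname{gain}(S)\ge0$ satisfies*
$$\operatorname{gain}(S)+\operatorname{cross}(S)\le\frac{\Gamma}{P}\,\|S\|.\tag{1}$$

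**Lemma 2.** *Suppose each run multiplies every slack by at least $1-\varepsilon$. With high probability, a phase uses $O(\log^6n)$ runs and $\tilde O(n\Phi)$ further time, and its new cover satisfies, for every $S$,*
$$\|S\|_{\rm new}\le \frac2n+O(\log^{12}n)\sum_{\text{runs of the phase}}\operatorname{cross}(S).\tag{2}$$

**Theorem 1.** *If a bipartite graph with $n$ vertices on each side supports neighbor arrays with a known overhead $\Phi$, then a maximum cardinality matching can be computed in $\tilde O(n\Phi)$ expected time.*

*Proof.* First assume that a perfect matching exists. Choose $P=c\,\Gamma\log^{18}n$. With probability at least $1/2$, both lemmas apply throughout.

Suppose that a closed set $S$ has gain at least 1. Initially $\|S\|\le2n$. By (1) and (2), each phase gives $\|S\|_{\rm new}\le\|S\|/2+2/n$. So $\|S\|<1$ in the last run, where (1) gives $\operatorname{gain}(S)<1$. This contradiction shows that $H$ has a perfect matching, and Fact 1 finds one.

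For a general graph, add $j$ vertices to each side, each adjacent to the whole opposite side. The new graph has a perfect matching exactly when $G$ has a matching of size $n-j$. It still supports neighbor arrays, since the new vertices can be kept in plain arrays. Binary search on $j$. For each guess, make $O(\log n)$ attempts and stop any attempt that exceeds its time bound.

Finally, search for an augmenting path by alternating breadth-first search, deleting each vertex from the data structure when it is reached. This takes $\tilde O(n\Phi)$ time. If no path exists, the matching is maximum. Otherwise, which is unlikely, we start again. ∎

## 3 Applications

### 3.1 δ-disc graph matching

**Lemma 3.** *Every planar $\delta$-disc graph supports neighbor arrays with overhead $\log^{O(1)}n$.*

The proof is in Section E. Theorem 1 now gives the main result.

**Theorem 2.** *For any sets $A,B\subset\mathbb R^2$ of $n$ points each and any $\delta\ge0$, a maximum cardinality matching of $G_\delta$ can be computed by a Las Vegas algorithm in $n\log^{O(1)}n$ expected time.*

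### 3.2 Bottleneck distance

**Theorem 3.** *Let $A,B\subset[0,1]^2$ have $n$ points each. If all coordinates are multiples of $1/U$ for an integer $U\ge2$, an exact bottleneck matching can be computed in $\tilde O(n\log U)$ expected time. For real coordinates and $0<\zeta\le1/2$, a matching within additive error $\zeta$ can be computed in $\tilde O(n\log(1/\zeta))$ expected time.*

*Proof.* In the first case, the optimum is $\sqrt j/U$ for an integer $0\le j\le2U^2$. Binary search on $j$ using Theorem 2. In the second case, bisect $[0,\sqrt2]$. ∎

### 3.3 Lévy-Prokhorov distance

**Theorem 4.** *Under the assumptions of Theorem 3, the Lévy-Prokhorov distance between the uniform distributions on $A$ and $B$ can be computed exactly in $\tilde O(n\log U)$ expected time in the first case. In the second case it can be computed within $\zeta$ in $\tilde O(n\log(1/\zeta))$ expected time.*

*Proof.* The condition that $G_\delta$ has a matching of size at least $(1-\delta)n$ is monotone in $\delta$ and holds at $\delta=1$. It first holds at a pairwise distance or at a multiple of $1/n$. In the first case, binary search among the values $\sqrt j/U$ and among the values $j/n$, and return the smaller result. In the second case, bisect $[0,1]$. ∎

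## 4 Conclusion

Maximum cardinality matching in a planar $\delta$-disc graph takes near-linear expected time at every density. Our exact distance algorithms need coordinates of bounded precision. We do not obtain a near-linear bound for the exact bottleneck distance with arbitrary real coordinates. That question remains open here, as does finding a version with a small power of $\log n$.

## A   The process used in a run

Each variable $i$ has a *total* $N_i$, a *speed* $z_i$ and a *lag* $r_i$. Their initial values are $0$, $n^{-3}$ and $0$. The variables are coupled by a skew-symmetric matrix $M$ with $\sum_j|M_{ij}|\le1$ for all $i$, and are driven by a force vector $f$. Between steps, $f$ may change and new variables may be added.

Put $\mu=1/(c\log n)$ and
$$w=Mz+f,\qquad \lambda_i=\frac1\mu\Big(z_i+|f_i|+\sum_j|M_{ij}|z_j\Big),\qquad q_i=\frac{20z_iw_i}{\lambda_i^2}.$$
Fix a step length $h\ge n^{-2}$ and assume $h\sum_i\lambda_i\le1$. A *step* does the following.

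1. Add $hz$ to $N$ and $hw$ to $r$.
2. Choose at most one variable, choosing $i$ with probability $h\lambda_i$. Add $q_i$ to $N_i$, and add $M_{ji}q_i$ to every $r_j$.
3. *Refresh* the chosen variable: set $z_i\leftarrow\max\{z_i(1+r_i+r_i^2),\,n^{-3}\}$ and $r_i\leftarrow0$.

Lines 1 and 2 together add $M\Delta N+hf$ to $r$, where $\Delta N$ is the change of $N$. Define the energy
$$E=\sum_i z_i(1+r_i+4r_i^2)\ \ge\ \tfrac12\sum_i z_i .$$

**Lemma 4.** *In each step, $\mathbb E[\Delta E-f\cdot\Delta N]\le n^{-3}$ and $\|\Delta N\|_1\le2$. Over at most $n^2$ steps with at most $n^2$ variables, the following hold with high probability for every $i$.*

*(a) The sum of $(M\Delta N+hf)_i$ over any interval of steps is at most $6\ln n$.*

*(b) $N_i\ge-O(\log n)$, and $N_i$ is within 1 of its value at its last refresh or creation.*

*Proof.* Let $r$ denote the lags after line 1. Put $X=\sum_i z_iw_i^2/\lambda_i$ and $Z=\sum_i\lambda_iz_ir_i^2$.

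By skew-symmetry, lines 1 and 2 change $\sum_j z_jr_j$ by $f\cdot\Delta N-w_iq_i$, where $i$ is the chosen variable. The last term has mean $-20hX$.

Line 1 increases $4\sum_j z_jr_j^2$ by at most $8h\sum_j z_jr_jw_j\le h(Z+16X)$. In expectation, line 2 increases it by at most
$$160h\sum_{i,j}|M_{ij}|z_iz_j|r_j|\frac{|w_i|}{\lambda_i}+4h\sum_{i,j}\lambda_iq_i^2M_{ij}^2z_j\ \le\ 80\mu h(Z+X)+1600\mu^2hX .$$
Here we used $2|r_j||w_i|/\lambda_i\le r_j^2+w_i^2/\lambda_i^2$ and the definition of $\lambda$.

Line 3 changes $E$ by at most $-3z_ir_i^2+n^{-3}$, which has mean at most $-3hZ+n^{-3}$. For $\mu\le1/100$, the total coefficients of $X$ and $Z$ are negative. This proves the first claim.

Next, $|w_i|\le\mu\lambda_i$ and $|q_i|\le20\mu z_i/\lambda_i\le20\mu^2$. This gives $\|\Delta N\|_1\le2$.

By Fact 4, $\sum h\lambda_i=O(\log n)$ between two refreshes of $i$. In that period, line 1 changes $N_i$ and $r_i$ by $O(\mu\log n)$. The absolute change of $r_i$ in line 2 is at most $20\mu^2$, with conditional mean at most $20\mu^2h\lambda_i$. By Fact 4 again, these changes total $O(\mu^2\log n)$. Hence $|r_i|\le1$ always, and the second part of (b) holds.

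For $|r|\le1$ we have $1+r+r^2\ge e^r$. So each refresh raises $\ln z_i$ by at least the lag that it clears. Since $n^{-3}\le z_i\le n^2$, part (a) follows.

Finally, the absolute change of $N_i$ in line 2 has conditional mean at most $hz_i/2$. Fact 4 bounds its total by $\sum hz_i+O(\log n)$, which gives the first part of (b). ∎

## B   Guarding a piece

Fix a piece $C$ and choose units in which its scale is 1. Over at most $n^2$ steps, each $v\in C$ has a *reported position* $x(v)$, and a step changes at most one of them. Differences of positions are polynomially bounded. After each step, a *guard* may *lock* edges inside $C$. For a parameter $\eta$, we make two assumptions.

- For every edge $ab$ in $C$, the slack $s(ab)$ is positive, changes by at most $\eta$ per step, and is within $\eta$ of $x(a)-x(b)$.
- Once $ab$ is locked, $x(a)-x(b)$ never falls more than $\eta$ below any value it has had since the lock.

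Call an edge *short* at a given time if its slack has not yet exceeded $1/2$.

**Lemma 5.** *There are $\eta=1/\log^{O(1)}n$ and $\alpha=\log^{O(1)}n$, depending only on $n$, and a guard for which the following hold with high probability for as long as the assumptions hold.*

*(a) Every $Y\subseteq C$ spans at most $\alpha|Y|$ locks, counted with multiplicity.*

*(b) The slack of a short edge is at least its past maximum minus $\varepsilon/4$.*

*(c) The guard sends at most $\alpha$ signals to each vertex. While neither endpoint of a short edge is signalled, its slack changes by at most $1/32$.*

*The expected time is $\tilde O(\Phi)$ per vertex of $C$ and per change of a reported position.*

### B.1   The guard

Set
$$J=\lceil\log n\rceil+1,\quad \omega=\frac{\varepsilon}{c\log^2n},\quad g=\frac{\omega}{c\log n},\quad \kappa=\lceil c\log n\rceil,\quad \Lambda=\frac{c\kappa\log n}{g},$$
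$$L=(J+1)\Lambda,\quad R=cL\log^2n,\quad \tau=cR^2\log^2n,\quad \eta=\min\{g,1/\tau\}.$$

The guard maintains *groups*, starting with the single group $C$. A *member* is an occurrence of a vertex in a group. Groups lose members but never gain them. Each group counts steps from its creation. Each member has a *counter* $\sigma$, initially 0, and a *label* $\hat x$.

**Moves:** Whenever a dyadic interval $I$ of the group's time ends, do the following.

1. Let $d_v(I)$ be the change of $x(v)$ over $I$, minus the median of these changes over the current members.
2. Draw $\theta\in(0,g]$ with $\Pr[\theta\le t]=(t/g)^\kappa$, and draw a uniform sign $\xi$.
3. If $|d_v(I)|\ge\theta$, say that $v$ *moves* in $I$ and put $\chi_v=\operatorname{sign}d_v(I)$. Otherwise put $\chi_v=0$.
4. Add $\xi\chi_v$ to $\sigma(v)$.

The interval *separates* $u$ and $v$ if $\chi_u\ne\chi_v$.

To define $\hat x(v)$, split the elapsed time into dyadic intervals according to its binary expansion. Start from the value of $x(v)$ at the group's creation and add $d_v(I)$ for those intervals in which $v$ moved. Round the result to a multiple of $g$.

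For an edge between two members, put $\hat s=\hat x(a)-\hat x(b)$. The medians cancel, and every omitted term is smaller than $g$. Therefore
$$|\hat s-s|\le O(g\log n)+\eta\le\omega/100.\tag{3}$$

**Locks:** At time $t$, the *level* of such an edge is $\max\{\ell_1,\ell_2\}$, where
$$\ell_1=\frac{\max_{t'\le t}\min\{\hat s(t'),1\}-\hat s(t)}{\omega},\qquad \ell_2=\min\Big\{\frac{1-\hat s(t)}{\omega},\ \frac{|\sigma(a)-\sigma(b)|}{\Lambda}\Big\}.$$
The maximum ranges over the life of the group. The level is initially at most 0. By (3), and since $O(\log n)$ intervals end in one step, it rises by at most $1/10$ per step.

For $j=1,\dots,J$, when the edge first reaches level $j$ in this group, lock it independently with probability $p_j=2^{j-J}$.

**Splits:** After placing locks, split a group for as long as its counters span a range larger than $R$. One of the two open sides of the midpoint of this range contains at most half of the members. By symmetry, assume it is the upper side, and put
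$$Q_i=\{v:\sigma(v)\ge\sigma_{\max}-iL\}.$$
Draw $i\ge0$ from the geometric distribution with stopping probability $1/(8\log n)$. Create a new group on the vertices of $Q_{i+1}$, and remove $Q_i$ from the old group. With high probability $i=O(\log^2n)$, so the new group has at most half the size of the old one.

A vertex is signalled whenever one of its members is created or changes its label or counter.

### B.2   Proof of Lemma 5

**Each vertex has $O(\log^2n)$ members.** Given that a member is copied in a split, it also remains in the old group with probability at most $1/(8\log n)$. Call this a duplication. A copy that is not a duplication just transfers the member to a group of at most half the size, which can happen at most $\log n+1$ times in succession.

Thus, if a vertex is copied $(m+1)(\log n+3)$ times, at least $m$ of these copies are duplications. For $m=c\log n$, Fact 4 rules this out.

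**Each member moves at most $\tau$ times.** Consider two members of a group. The difference of their counters stays in $[-2R,2R]$. At each separation it changes by 1 or 2, with a fair sign. Such a walk leaves the range within $O(R^2)$ steps with probability at least $1/2$. So, with high probability, the pair is separated $O(R^2\log n)$ times.

Rank the members in reverse order of removal, so that the $m$ current members have ranks $1,\dots,m$. When $v$ moves, the choice of the median ensures that $v$ is separated from at least $m/2$ of them. Their reciprocal ranks sum to at least $1/2$. Summing over all moves bounds the number of moves by $O(R^2\log^2n)\le\tau$.

Each move causes $O(1)$ changes of label and counter. This proves the bound on signals in (c).

**An edge locked at level $j$ never reaches level $j+1$ in that group.** Suppose it is locked at time $t_1$, when its level is at most $j+0.1$, and has level at least $j+1$ at time $t_2$.

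By the assumptions and (3), $\hat s(t')\le\hat s(t_2)+\omega/10$ for $t_1\le t'\le t_2$. Hence $\ell_1(t_2)\le j+0.2$, and so $\ell_2(t_2)\ge j+1$. The first term in $\ell_2(t_1)$ is then at least $j+0.9$, so the second is at most $j+0.1$. The counter difference has therefore changed by at least $0.9\Lambda$. This requires at least $0.45\Lambda$ separations.

We show that there are fewer. Put $\psi(d)=\operatorname{sign}(d)\min\{1,|d|/g\}^\kappa$, and write $\psi_v=\psi(d_v(I))$. The interval $I$ separates $a$ and $b$ with probability at most
$$|\psi_a-\psi_b|\le\frac{2\kappa}{g}\,|d_a(I)-d_b(I)|\,\big(\max\{|\psi_a|,|\psi_b|\}+2^{-\kappa}\big).$$
The inequality follows from $|\psi'|\le(2\kappa/g)(|\psi|+2^{-\kappa})$.

For $I$ inside $[t_1,t_2]$, the quantity $|d_a(I)-d_b(I)|$ is at most $\eta$ plus the growth over $I$ of the running maximum of $x(a)-x(b)$, taken from $t_1$. This maximum grows by at most 3 in total, because slacks are positive and $\hat s(t_2)\le1$. There are $O(\log n)$ interval lengths. Moreover, $|\psi_v|$ is the probability that $v$ moves, so Fact 4 gives $\sum_I|\psi_v|=O(\tau)$.

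The separation probabilities therefore sum to
$$O\big((\kappa/g)(\log n+\eta\tau)\big)=O(\kappa\log n/g).$$
Only $O(\log n)$ further intervals straddle $t_1$. By Fact 4 and the choice of $\Lambda$, there are fewer than $0.45\Lambda$ separations. This is a contradiction.

Since $p_J=1$, no edge ever reaches level $J+1$.

**Proof of (b) and (c).** Suppose a split leaves two members with no group in common. Their counters differ by more than $L$. If they are joined by an edge, then $\ell_2<J+1$ forces $\hat s>1-(J+1)\omega$, so the edge is not short.

A short edge therefore stays inside a group, and it passes through at most $\log n+2$ groups. In each of them, $\ell_1<J+1$ and (3) limit any fall of its slack to $(J+2)\omega$. The sum of these limits is at most $\varepsilon/4$, proving (b). The second part of (c) follows from (3).

**Proof of (a).** Number the members in order of creation. We may regard the coins as drawn in advance, one for each level and each pair of member numbers.

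Up to any given time, a member is described by $\beta=O(\tau\log n)$ bits: its number, vertex, group, lifetime, and timed list of labels and counters. (A common constant may be subtracted from all positions.) The descriptions of a set $W$ of members determine the set $Z_j(W)$ of pairs in $W$ that have reached level $j$.

There are $2^{O(\beta|W|)}$ possible descriptions. Apply Chernoff's bound to each and take a union bound. With high probability, for all $W$, all descriptions and all $j,j'$, the number of pairs in $Z_{j'}(W)$ whose level-$j$ coin shows heads lies between
$$\tfrac12p_j|Z_{j'}(W)|-O(\beta|W|)\quad\text{and}\quad 2p_j|Z_{j'}(W)|+O(\beta|W|).$$

We proved that no pair in $Z_{j+1}(W)$ has heads at level $j$. Also $p_1\le1/n$, and a member has at most $n$ neighbors in its group. Thus
$$p_j|Z_j(W)|=O(\beta|W|)\qquad(1\le j\le J).\tag{4}$$
So $W$ spans $O(J\beta|W|)$ locks. Taking $W$ to be all members of vertices in $Y$ proves (a).

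**Running time.** For each interval, list the members whose positions changed in it. If they are fewer than half of the group, the median is 0 and no other member can move. Otherwise we can afford to scan the group. Intervals with empty lists are skipped. Keeping members sorted by counter lets a split cost $\tilde O(1)$ per copied member.

It remains to flip the coins. A member's life consists of $O(\tau)$ periods with constant label and counter. Store one record per period. Its keys are the group, the two ends of the period, the current label, the current counter, and the difference between the period's label and the current one.

The condition $\ell_1\ge j$ says that $\hat s\le1-j\omega$ and that, in two overlapping periods, $\hat s$ was larger than now by at least $j\omega$. For a fixed member and one of its periods, this is a box of keys. The condition $\ell_2\ge j$ is a union of two boxes.

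When a member changes, replace its records and sample all these boxes at rate $p_j$. Keep a sampled pair only if its two histories show that it has just reached level $j$ for the first time, and this is the first way to return that pair in a fixed order. Each pair then gets exactly one effective coin per level.

A pair lies in $\tilde O(1)$ of the queried sets over the whole process, and only if it belongs to $Z_j$. By (4), the expected sampling time is $\tilde O(\Phi|C|)$. ∎

## C   Proof of Lemma 1

### C.1   Construction of a run

Form a graph whose vertices are $V$ and the pieces. Join each piece $C$ to each of its vertices by an edge of weight $1/D_C$. Apply Fact 2 to obtain cuts $S_i$ with weights $W_i$. A cut that separates two vertices of $C$ has $W_i\ge1/D_C$. We extend $y$ to the piece vertices, starting from 0, and write $\Delta y$ for its change during the run.

Put $\Xi=c\log^2n/\eta$ and $\nu=c\,\Xi\log^2n$. We run the process of Section A for $1/h$ steps, with the following variables.

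- Each cut $S_i$ has two *position variables*. A unit increase in their totals respectively raises or lowers $y$ on $S_i$ by $1/(\nu W_i)$.
- A *handle* of a piece $C$ is a real number, initially 0. It has two position variables, which move it by $\pm D_C/\nu$ per unit. There is a handle $x_{C,v}$ for each $v\in C$.
- A *ratchet* $\rho$ is a variable associated with a linear form $L_\rho$ in the totals of the position variables. We set $M_{i\rho}=-M_{\rho i}=\Xi\,\partial L_\rho/\partial N_i$. All other entries of $M$ are zero.

By Lemma 4(a), the form of a ratchet never falls by more than $6\ln n/\Xi$ over any interval.

**Ties:** For each $v\in C$, create two ratchets with the forms $\pm(\Delta y(v)-\Delta y(C)-x_{C,v})/D_C$.

**Locks:** Run the guard of Lemma 5 on every piece. The reported position of $v$ is its potential at the start of the run plus the value of $x_{C,v}$ when one of that handle's variables was last refreshed.

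Regard each $x_{C,v}$ as the root of a complete binary tree of depth $O(\log n)$ whose nodes are created on demand. To lock $ab$, join an unused leaf of the tree of $a$ to an unused leaf of the tree of $b$. This gives a path directed from $x_{C,a}$ to $x_{C,b}$. Create a handle for each new node on it. For each new link $x\to x'$, create a ratchet with the form $(x-x')/D_C$. Add $ab$ to $H$.

**Forces:** Initially every pair of $F$ is *pulled*. For a pair $(e,D)$, find a piece of scale $16D$ containing $e$. Whenever its guard signals an endpoint of $e$, compute $s(e)$, and stop pulling if $s(e)>4D$. Let $f$ be the gradient, with respect to the totals, of
$$P\Big(\operatorname{gain}(y)+\sum_{(e,D)\text{ pulled}}s(e)/D\Big).$$

### C.2   Invariants

We argue by induction on steps, up to the first failure of a high-probability event. Section C.3 shows that $1/h=\tilde O(n)$ suffices.

**Row sums.** A tie involves $O(\log^2n)$ position variables, each with a coefficient of at most $1/\nu$ in absolute value. For a cut variable, the absolute coefficients over all ties sum to $2/\nu$, by the definition of $W_i$. A handle occurs in $O(1)$ ratchets. So the absolute row sums of $M$ are at most 1.

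**Assumptions of the guards.** The ties and Lemma 4(b) keep reported differences within $O(D_C\log n/\Xi)$ of the slacks. The forms along the path of a lock sum to $(x_{C,a}-x_{C,b})/D_C$, so the reported difference of a locked edge falls by at most $O(D_C\log^2n/\Xi)$. One step changes a slack in $C$ by at most $2D_C/\nu$. All three quantities are at most $\eta D_C$.

**Slacks.** Applying the last bound to the piece $V$ at the first scale of at least $n^2$, each step changes any slack by $O(n^2)$. So slacks stay below $n^4$ during all runs. Earlier runs have reduced no slack by a factor of more than 2 in total, so all slacks are at least $1/2$.

Let $m$ be the largest slack of an edge so far in this run, and choose a scale $D$ with $D/4<m\le D/2$. The edge had slack at most $D$ when the cover was built. It therefore lies in a piece of scale $D$, and it is short there. Lemma 5(b) gives
$$s(e)\ge m-\varepsilon D/4\ge(1-\varepsilon)m.\tag{5}$$
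This proves the claim on slacks in Lemma 1.

By Lemma 5(c), a pulled pair always has $s(e)\le5D$. By (5), a surviving pair is pulled throughout the run. These bounds have enough margin that slacks remain positive, and pulled slacks remain below $6D$, even in a step at which some event fails.

### C.3   Efficiency

Consider, across all runs,
$$\Psi=E-P\operatorname{gain}(y)+P\sum_{(e,D)\text{ pulled}}\big(6-s(e)/D\big).$$
Each of its three terms is nonnegative; for the second, this uses the perfect matching. Its initial value is $Pn$.

Starting a run adds at most $6P|F|$. By Lemma 4, the steps and new variables of a run add at most 1 in expectation. Releasing a pair or ending a run only decreases $\Psi$. By the maximal inequality for nonnegative supermartingales, with probability at least $3/4$ we always have
$$\Psi\le\Psi_{\max}:=4\big(Pn+T(6P\max|F|+1)\big)=\tilde O(n).$$

Next we bound $\|f\|_1$. A pulled pair crosses $O(\log^2n)$ cuts, each of weight at least $1/(16D)$. So the pulled pairs contribute $\tilde O(P|F|)$.

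For the gain term, consider at the start of the run
$$y'=y+\frac1{c\log^2n}\sum_i\frac{\operatorname{sign}(\operatorname{gain}(S_i))}{W_i}\mathbf 1_{S_i}.$$
An edge of slack $s$ crosses $O(\log^2n)$ cuts, each of weight at least $1/(4s)$. So $y'$ has nonnegative slacks, and $\operatorname{gain}(y')\le0$. It follows that
$$P\sum_i|\operatorname{gain}(S_i)|/W_i\le c\,\Psi_{\max}\log^2n.$$

Hence $\sum_i\lambda_i\le(4E+\|f\|_1)/\mu=\tilde O(n)$, and a fixed integer $1/h=\tilde O(n)$ meets the requirement of Section A. We abandon the attempt if that requirement is ever violated.

A step takes $\tilde O(1)$ time, apart from the work of the guards and the checks of pulled pairs:

- Totals and lags are linear in time between updates, so we store them lazily.
- A ratchet has $O(\log^2n)$ neighbors in $M$. Its $r$, $w$ and $\lambda$ are computed on demand, and its changes are pushed to those neighbors.
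- To sample in proportion to $\lambda$, sample from the three terms of its definition. For the third, draw $j$ in proportion to $z_j$, and then draw a neighbor $i$ with probability $|M_{ij}|$, or no neighbor with the remaining probability.

By Lemma 5, the guards take $\tilde O(n\Phi)$ expected time and create $\tilde O(n)$ locks. Each pulled pair is checked $\tilde O(1)$ times. Markov's inequality now gives the time bound, with overall success probability at least $2/3$.

### C.4   Proof of inequality (1)

Let $S$ be closed with $\operatorname{gain}(S)\ge0$. We construct a vector $z^*\ge0$ on the position variables that would move $y$ by $\mathbf 1_S$, up to a constant, without decreasing any ratchet form.

Put $\pi=\mathbf 1_S$ on $V$, and let $\pi(C)$ be the majority value of $\pi$ on $C$. The weighted variation of $\pi$ in the graph of Section C.1 is exactly $\|S\|$. By Fact 2, the cut variables realize $\pi$, up to a constant, with total $\tilde O(\nu)\|S\|$.

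Now assign each handle of $C$ a value in $\{0,1\}$, giving $x_{C,v}$ the value $\pi(v)$.

- If $\pi(C)=0$, give value 1 to the handles on paths of locks $ab$ with $b\in S$. Give value 0 to the other non-root handles.
- If $\pi(C)=1$, give value 0 to the handles on paths of locks $ab$ with $a\notin S$. Give value 1 to the other non-root handles.

Since $S$ is closed, both endpoints of each selected lock lie on the minority side of $C$. The assignment is therefore consistent at the roots, and values never increase along a link. By Lemma 5(a), only $O(\alpha\log n)\operatorname{dev}(C,S)$ handles have a value different from $\pi(C)$.

Let $z^*$ move each handle by its value minus $\pi(C)$. Every tie form vanishes on $z^*$, and every link form is nonnegative. Moreover,
$$\|z^*\|_1\le\tilde O(\nu\alpha)\,\|S\|.$$

Apply Lemma 4(a) to each position variable over its whole life, multiply by $z_i^*$, and sum. No ratchet is older than the variables in its form, so we obtain
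$$\sum_\rho N_\rho\,\Xi L_\rho(z^*)+h\sum_{\text{steps}}f\cdot z^*\le6\ln n\,\|z^*\|_1 .$$
The numbers $\Xi L_\rho(z^*)=\sum_iM_{i\rho}z_i^*$ are nonnegative and sum to at most $\|z^*\|_1$. By Lemma 4(b), the first term is at least $-O(\log n)\|z^*\|_1$.

Every pulled edge belongs to $H$, so it contributes nonnegatively to $f\cdot z^*$. The survivors are pulled in every step. Hence the second term is at least $P(\operatorname{gain}(S)+\operatorname{cross}(S))$.

This proves (1) for all such $S$ simultaneously. The resulting $\Gamma$ does not depend on $P$, because $\eta$, $\alpha$, $\Xi$ and $\nu$ do not. ∎

## D   Proof of Lemma 2

All scales $D<n^2$ are treated in parallel and share their runs. Fix one. After $t$ runs of the phase, call an edge *open* if its slack is at most $2D(1-\varepsilon)^t$. The set of open edges only shrinks. Every edge with slack at most $D$ at the end of the phase is open throughout.

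### D.1   One rectangle

Take $A'\subseteq A$ and $B'\subseteq B$, both nonempty, and put $K=|A'|+|B'|$. Give the vertices of $A'$ weight $K/|A'|$ and those of $B'$ weight $K/|B'|$. Write $w$ for these weights.

We find a partition of $A'\cup B'$ and a set of *hubs*, containing at most a $1/\log n$ fraction of each side, such that every open edge of the rectangle lies inside a part or touches a hub.

Put $Q=\lceil c\log n\rceil$, $\Delta=cQ\log^2n$ and $\phi=1/(\Delta^2\log^6n)$. Start with an empty multigraph $X$, the partition into singletons, and no hubs. Let $Z$ denote the set of open edges of the rectangle that join different parts and avoid the hubs. While $Z\ne\emptyset$, repeat the following.

1. Draw $QK$ independent uniform edges from $Z$, and submit them with scale $D$ to the next run.
2. Make a hub of each vertex $v$ whose degree in this sample exceeds $\Delta w(v)$.
3. If at least $K$ sampled edges are still in $Z$ after the run, call the iteration *successful*. In that case add $K$ of them to $X$, replace the partition by applying Fact 3 to $X$, and clear the hubs.

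Membership in $Z$ is a condition on the rank of the potential and on the part number. So line 1 takes $\tilde O(K\Phi)$ time with high probability.

**Unsuccessful iterations halve $Z$.** The set that remains of $Z$ is determined by the hubs and by the order of $K$ shifted potentials. There are $2^{O(K\log K)}$ possibilities. For any fixed possibility containing more than half of $Z$, fewer than $K$ samples fall in it with probability at most $e^{-QK/16}$. A union bound proves the claim.

Thus $O(\log n)$ unsuccessful iterations can occur in a row. Each creates hubs of total weight at most $2QK/\Delta$. The final hubs have weight at most $K/\log n$, as required.

**There are $O(\Delta\log n)$ successful iterations.** For a partition $\mathcal Q$, let $\mathcal Q(v)$ be the part containing $v$. Define
$$\Theta(X)=\min_{\mathcal Q}\Big(\sum_v w(v)\log_2 w(\mathcal Q(v))+\#\{\text{edges of }X\text{ cut by }\mathcal Q\}\Big).$$
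This lies in $[0,\,2K\log_2(2K)]$. While $|X|=O(\Delta K\log n)$, the current partition $\mathcal P$ cuts at most $K/(2\Delta)$ edges of $X$, by Fact 3.

Consider a successful iteration that adds the edges $X'$. Let $\mathcal Q$ attain $\Theta(X\cup X')$, and suppose it cuts $m$ edges of $X'$. Refine $\mathcal Q$ by $\mathcal P$. Each of the other $K-m$ edges of $X'$ is cut by $\mathcal P$, so one of its endpoints sees the weight of its part at least halved.

Degrees in $X'$ are at most $\Delta w(v)$, so these endpoints have total weight at least $(K-m)/\Delta$. Using the refinement as a candidate for $\Theta(X)$ gives
$$\Theta(X)\le\Theta(X\cup X')-m-\frac{K-m}{\Delta}+\frac K{2\Delta}\le\Theta(X\cup X')-\frac K{2\Delta}.$$
This proves the claim, and also the assumed bound on $|X|$.

A rectangle therefore needs $O(\Delta\log^2n)=O(\log^5n)$ runs.

### D.2   The recursion

Start with the rectangle $(A,B)$. The final parts of a rectangle become pieces of scale $D$. If its hubs are $A''\subseteq A'$ and $B''\subseteq B'$, recurse on $(A'',B')$ and $(A',B'')$, omitting rectangles with an empty side. Rectangles at the same depth share their runs. The depth is $O(\log n)$, so a phase uses $O(\log^6n)$ runs.

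Put $\varphi=1/\log n$. At most $\binom{i+j}{i}$ rectangles arise by shrinking the first side $i$ times and the second side $j$ times, and $j\le\log n$. Their first sides have total size at most
$$n\sum_{j\le\log n}\sum_{i\ge0}\binom{i+j}{i}\varphi^i=n\sum_{j\le\log n}(1-\varphi)^{-j-1}=O(n\log n).$$
The same bound holds for the second sides. So the cover has size $\tilde O(n)$, and each run receives $O(n\log^3n)$ pairs over all scales.

To locate an edge that is open at the end of the phase, start at the root. If its endpoints are in the same part, return that part. Otherwise one endpoint is a hub, and we descend to the corresponding child.

Finally, every edge of every multigraph $X$ is a distinct surviving pair from a run of this phase. By Fact 3, the pieces of scales below $n^2$ contribute at most $\phi^{-1}\sum_{\text{runs}}\operatorname{cross}(S)$ to $\|S\|_{\rm new}$, where $\phi^{-1}=O(\log^{12}n)$. The pieces $V$ at the larger scales contribute at most $2/n$. This proves (2). ∎

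## E   Proof of Lemma 3

Map each stored point $p$ to the plane $z=\|p\|^2-2\,p\cdot(x_1,x_2)$. A stored point is within distance $\delta$ of a query point $u$ exactly when its plane passes on or below $\bar u=(u,\delta^2-\|u\|^2)$. Degeneracies are handled by symbolic perturbation.

For $m$ planes and a parameter $1\le t\le m$, a *shallow cutting* consists of $O(m/t)$ vertical prisms that are unbounded below and have interior-disjoint triangular projections. They cover every point with at most $t$ planes below it, and each meets $O(t)$ planes. The prisms and their lists of planes can be built in $O(m\log m)$ time [14]. We adapt the way Chan [12] makes such cuttings dynamic.

**A block:** Given a set $U_0$ of $m$ planes, put $t_i=m/2^i$ for $0\le i\le\ell=\lfloor\log m\rfloor$. For $i\ge1$, build a shallow cutting of $U_{i-1}$ with parameter $t_i$. Obtain $U_i$ by discarding the planes that meet more than $c\log m$ of its prisms. Each prism stores an array of the planes of $U_i$ that meet it. At level 0, use a single prism with the array $U_0$.

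At most $m/2$ planes are discarded in total. They are stored recursively in later blocks. The planes of $U_\ell$ are *live* in this block. Sets of constant size are kept as plain lists.

**Updates:** A new plane is inserted into the recursive part. Once $t_i/4$ planes in the array of a level-$i$ prism have been deleted, *purge* that prism by moving all its live planes to the recursive part. After $m/4$ insertions into the recursive part, rebuild this block and all later ones from their live planes. Thus each current plane is live in exactly one block.

Block sizes shrink by a factor of $3/4$, so there are $O(\log n)$ blocks, and an insertion takes $\tilde O(1)$ amortized time. A deleted plane occurs in $O(\log^2n)$ arrays per block. Each occurrence is charged $O(1)$ moves. So deletions also take $\tilde O(1)$ amortized time.

**Queries:** In each block, use planar point location to find the largest $i$ such that $\bar u$ is covered at all levels up to $i$. The array of the level-$i$ prism containing $\bar u$ includes every plane of $U_i$ below $\bar u$, and in particular every live one. There are three cases.

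- If the prism has been purged, it has no live planes, and we skip it.
- If $i=\ell$, the array has constant length, and we filter it directly.
- Otherwise $\bar u$ is not covered at level $i+1$, so more than $t_i/2$ planes of $U_i$ lie below it. At least $t_i/4$ of them have not been deleted. The array has length $O(t_i)$, which is within a constant factor of the number of neighbors of $u$.

Concatenate these $O(\log n)$ arrays implicitly. Treat an entry as blank unless its plane is live in that block and passes on or below $\bar u$. Every neighbor appears exactly once, and the total length is $O(\log n)$ times the number of neighbors. ∎
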